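# Security Thresholds of the Garbled SRHT on Gaussian Data: Attacks and Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure how far the security of the garbled Subsampled Randomized Hadamard Transform (SRHT), proposed for coded regression, can be pushed. Our adversary sees all $N$ encoded rows and knows $d$ i.i.d. Gaussian feature columns, up to noise of a fixed level. We find two thresholds. For $d\gg N^{1/3}$, a statistic of degree six in the ciphertext distinguishes the data from a decoy with the same Gram matrix. For $d\ll N^{1/3}$, no polynomial of degree $o(N^{1/3})$ does. For $d\ge C\sqrt{N\log N}$, the encoding matrix is recovered exactly in polynomial time. For $d\le N^{1/2-\gamma}$ and nonzero noise, polynomials of degree $N^{\gamma/8}$ recover only a vanishing fraction of it. Finally, two Hadamard transforms between signed permutations fool low-degree tests for all $d\le N^{1-\gamma}$. The lower bounds concern low-degree polynomials, not all efficient algorithms.

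## I. Introduction and Preliminaries

We determine, for Gaussian data and low-degree adversaries, how many known features a fast orthonormal sketch can withstand. Charalambides, Mahdavifar, Pilanci and Hero [1], [2] protect a regression problem by applying a secret orthonormal matrix before the data is distributed to workers. Their fast choice is the *garbled SRHT* $\Pi=PHD$, a Hadamard transform between secret signs and a secret permutation. They state that it is computationally secure [1, Sec. V-A], with no restriction on the number of features.

The argument in [1] concerns an adversary who holds only the ciphertext. Computational security in its usual sense [3] also allows prior knowledge of the message. This matters in regression, where some features may be public and the same key encrypts the private labels. A recent survey [4] describes the trade-off between speed and security qualitatively. We are not aware of earlier quantitative bounds for this setting.

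With $d$ known i.i.d. Gaussian features at a fixed noise level, we prove the following.

1. *Distinguishing has threshold $N^{1/3}$.* Above a large constant multiple of $N^{1/3}$, degree six suffices. Below a small constant multiple, degree $\Omega(N^{1/3})$ is necessary.
2. *Key recovery has threshold $N^{1/2}$.* For $d\ge C\log N$, the key is found in time $N^4\exp(O(N\log^2N/d^2))$. For $d\le N^{1/2-\gamma}$ and nonzero noise, low-degree estimators gain at most a constant factor more than a linear estimator gains against a Haar key.
3. *The first threshold can be raised cheaply.* Placing signed permutations on both sides of $H$ raises its exponent to $1/2$, which is optimal among keys with entries $\pm N^{-1/2}$. A second transform raises it to $1$.

Several lines of work are related. Known-input attacks on unstructured rotations appear in [5]. Brakerski and Magrafta [6] show that the ensemble $PHD$ imitates a Haar unitary on polylogarithmically many copies of suitable quantum states, whereas our adversary reads every coordinate. Pillai, Smith and Vaikuntanathan [7] use representation theory to show that $\tilde O(NL^2)$ steps of Kac's walk fool degree-$L$ polynomials of the whole matrix. In shuffled regression [8], for which Li [9] gives low-degree bounds, the second unknown acts on the features. Here both unknowns act on the samples.

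We use the low-degree framework of [10]. Bounding estimation by cumulants is due to Schramm and Wein [11]. The decay of cumulants of random permutations is due to Féray [12], and was applied to estimation in [13]. Guessing a seed and extending it is a standard route to subexponential algorithms, see e.g. [14].

Section II sets up the model. Sections III and IV treat distinguishing and key recovery. Section V gives the stronger keys, and Section VI concludes. The proofs are in the appendices.

## II. Coded Regression with Known Features

### A. The Garbled SRHT

Let $N$ be a power of two, and index rows and columns by $\mathbb F=\mathbb F_2^{\log_2N}$. Let $H_{ix}=(-1)^{i\cdot x}/\sqrt N$. The key is
$$\Pi=PHD,\qquad \Pi_{ix}=\epsilon_xH_{\pi(i)x},$$
where the permutation $\pi$ and the signs $\epsilon_x$ are uniform and independent. The workers receive blocks of the encoded data. We consider an eavesdropper, or a coalition of workers, who holds every block.

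The data contains $d\le N$ columns $A+\sigma Z$, where $A,Z\in\mathbb R^{N\times d}$ have independent standard Gaussian entries and $\sigma\ge0$ is fixed. The adversary knows $A$ and sees $Y=\Pi(A+\sigma Z)$. By rotational invariance we may write instead
$$Y=\Pi A+\sigma Z.\tag{1}$$
Thus $\sigma$ measures the adversary's uncertainty, and the scheme of [1] is unchanged.

We write $M_{(i)}$ for row $i$ of $M$, and $\|\cdot\|$ for the Euclidean norm of any array. Constants $C,c>0$ are absolute, while $C_\sigma,c_\sigma>0$ depend only on $\sigma$. Limits are taken as $N\to\infty$.

### B. Real and Ideal Ciphertexts

Every orthonormal key reveals the Gram matrix of the data. The garbled SRHT also reveals sample $0$ up to sign, since $\mathbf 1^T\Pi=\pm\sqrt N e_0^T$. We concede both leaks and ask whether there are others.

**Definition 1.** The *real* law $\mathbb P$ of $(A,Y)$ is given by (1). The *ideal* law $\mathbb Q$ uses the key $\Pi O$, where $O$ is independent and Haar distributed among orthonormal matrices fixing $e_0$.

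Under $\mathbb Q$, the ciphertext encrypts a random decoy with the same Gram matrix and the same sample $0$ as the true data.

**Definition 2.** The *degree* of a polynomial $f(A,Y)$ is its degree in $Y$. Its degree in $A$ is unrestricted. The degree-$L$ *advantage* is
$$\mathrm{Adv}_L=\sup_{\deg f\le L}\frac{\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f}{\sqrt{\mathrm{Var}_{\mathbb Q}f}},\qquad\text{with }0/0=0.$$

If $\mathrm{Adv}_L\to0$, no such polynomial separates the two means by a constant fraction of a standard deviation. This is standard evidence of hardness, but it is not a proof of cryptographic security. For instance, lattice methods can beat low-degree polynomials on noiseless problems [9], [15].

## III. Distinguishing the Garbled SRHT

Three columns of $\Pi$ whose indices sum to zero have a constant entrywise product, whatever $P$ and $D$ are. We test for this identity.

Take six disjoint groups of $k=\lfloor d/6\rfloor$ columns, and let $B^j=Y^j(A^j)^T/k$ be the estimate of the key from group $j$. Let $\Lambda$ be the set of triples of nonzero $x,y,z\in\mathbb F$ with $x+y+z=0$. Define
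$$\Psi=\frac1N\sum_{(x,y,z)\in\Lambda}\Big(\sum_iB^1_{ix}B^2_{iy}B^3_{iz}\Big)\Big(\sum_jB^4_{jx}B^5_{jy}B^6_{jz}\Big).$$
This statistic has degree six and takes $O(N^3)$ operations to compute.

**Theorem 3.** Let $N^{1/3}\le d\le N$. The test that declares "real" when $\Psi>1/2$ errs with probability at most $C_\sigma N^2/d^6+o(1)$, under each of $\mathbb P$ and $\mathbb Q$.

For the converse, we first remove the polynomials that depend only on the Gram matrix. For a Euclidean space $V$, let $\mathcal T_n\subseteq V^{\otimes n}$ be the space of *traceless* tensors, whose contraction over any two positions is zero.

**Lemma 4.** Let the columns of $A$ be independent standard Gaussian vectors in $V$, and let $\Gamma$ be an independent random orthonormal map of $V$. The advantage between $(A,\Gamma A)$ and $(A,OA)$, with $O$ Haar, satisfies
$$\mathrm{Adv}_L^2\le\sum_{n=1}^L\frac{(d+n)^n}{n!}\,t_n,\qquad t_n=\Big\|\,\mathbb E[\Gamma^{\otimes n}]\big|_{\mathcal T_n}\Big\|^2 .$$

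**Lemma 5.** Let $V=e_0^\perp$ and $\Gamma=HPHD|_V$. Then $t_n=0$ for $n<4$, and $t_n\le n!\,(200N^{-1/3})^n$ for $n\le N^{1/3}$.

**Theorem 6.** Let $\sigma\ge0$ and $\eta=200(d+L)/N^{1/3}$. If $\eta\le1/2$, the garbled SRHT satisfies $\mathrm{Adv}_L^2\le2\eta^4$.

The two theorems match up to a constant factor in $d$. Within that factor, the degree needed falls from $\Omega(N^{1/3})$ to six.

## IV. Recovering the Key

Algorithm 1 guesses $\pi$ on $v$ rows. A correct guess gives a weak estimate of each sign. Together, these $N$ weak estimates are strong enough to locate every other row.

> **Algorithm 1: Key recovery**
>
> **Input:** $A$, $Y$, and a fixed set $S$ of $v$ rows.
>
> Take disjoint groups $(A',Y')$ and $(A'',Y'')$ of $k=\lfloor d/2\rfloor$ columns.
>
> **For** each injection $g:S\to\mathbb F$:
> 1. Set $u_x=\sum_{i\in S}H_{g(i)x}\langle Y'_{(i)},A'_{(x)}\rangle$ and $W=H\,\mathrm{diag}(u)A''$.
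> 2. Set $\hat\pi(i)=\arg\max_j\langle Y''_{(i)},W_{(j)}\rangle$. Skip $g$ unless $\hat\pi$ is a permutation, with matrix $\hat P$.
> 3. Set $\hat D_{xx}=\mathrm{sign}\langle(H^T\hat P^TY)_{(x)},A_{(x)}\rangle$, and record $\hat\Pi=\hat PH\hat D$.
>
> **Output:** the recorded $\hat\Pi$ that maximizes $\langle Y,\hat\Pi A\rangle$.

**Theorem 7.** For each $\sigma\ge0$ there is a constant $C_0$ with the following property. Let $C_0\log N\le d\le N$ and $v=\lceil C_0N\log N/d^2\rceil$. For large $N$, Algorithm 1 outputs $\Pi$ with probability at least $0.99$, using $O(N^{v+3})$ arithmetic operations. This holds for every fixed $P$ and $D$, and for any normalized Hadamard matrix in place of $H$.

The cost is $e^{o(N)}$ once $d/\log N\to\infty$, and $O(N^4)$ once $d^2\ge C_0N\log N$. With $\Pi$ in hand, the adversary decrypts every private column.

Theorem 6 does not apply between $N^{1/3}$ and $N^{1/2}$, so recovery needs a separate lower bound. Let $\kappa_m$ be the array of all joint cumulants of order $m$ of the entries $\Pi_{ix}$ with $x\ne0$. Put $\beta=\sigma^2/(2+\sigma^2)$.

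**Lemma 8.** Let $\sigma>0$. If the entries of $\hat\Pi(A,Y)$ are polynomials of degree at most $L$, then
$$\mathbb E\|\hat\Pi-\Pi\|^2\ge N-1-\sum_{n=1}^L(d/\beta^2)^n\|\kappa_{n+1}\|^2 .$$

**Lemma 9.** For $2\le m\le N/2$, we have $\|\kappa_m\|^2\le(36m^7)^mN^{1-m/2}$.

**Theorem 10.** Let $\sigma>0$ and $72(L+1)^7d\le\beta^2\sqrt N$. Every polynomial estimator of degree at most $L$ satisfies
$$\mathbb E\|\hat\Pi-\Pi\|^2\ge N-1-Cd/\beta^2 .$$

The zero estimator has error $N$. A suitable multiple of $YA^T$ has error $N-\Theta(d)$ against any orthonormal key, so the order of the gain is exact. By Theorem 7, $O(\log N)$ columns already determine the key, so this barrier is computational.

**Corollary 11.** Under the assumptions of Theorem 10, let $b$ be an independent standard Gaussian column. Every polynomial estimator $\hat b(A,Y,\Pi b)$ of degree at most $L$ in $Y$ satisfies $\mathbb E\|\hat b-b\|^2\ge N-1-Cd/\beta^2$.

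## V. Strengthening the Garbled SRHT

Let $S_0,S_1,S_2$ be independent uniform signed permutation matrices, and set
$$\Pi_1=S_1HS_0,\qquad \Pi_2=S_2HS_1HS_0 .$$
Both keys cost $O(N\log N)$ operations per column. Up to row signs, each is a garbled SRHT applied after an independent orthonormal map. They therefore inherit its gradient identities and any oblivious embedding guarantee it has.

In this section the ideal key is Haar on the whole orthogonal group, so sample $0$ is no longer conceded.

**Theorem 12.** Let $r\in\{1,2\}$, $\sigma\ge0$ and $\eta=(d+L)L^{4r}/N^{r/2}$. If $\eta\le1/2$, the key $\Pi_r$ in model (1) satisfies $\mathrm{Adv}_L^2\le2\eta^4$.

In particular, for fixed $\gamma>0$ and $d\le N^{r/2-\gamma}$, tests of degree $N^{\gamma/10}$ fail. The exponent for $r=1$ cannot be improved by choosing other Hadamard keys.

**Proposition 13.** Let the key be any random orthonormal matrix with entries $\pm N^{-1/2}$, and let $\sqrt N\le d\le N$. A degree-four test distinguishes it from a Haar key with error at most $C_\sigma N^2/d^4+o(1)$.

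## VI. Concluding Remarks

For Gaussian features and low-degree adversaries, the garbled SRHT stops being indistinguishable at $N^{1/3}$ known features. With nonzero noise, it stops hiding its key at $N^{1/2+o(1)}$. Both values lie well inside the overdetermined regime for which the scheme was designed. One more Hadamard transform restores low-degree indistinguishability for all $d\le N^{1-\gamma}$.

We have not shown that the exponent $N/d^2$ in Theorem 7 is optimal, and a factor $\sqrt{\log N}$ remains between our recovery bounds at constant degree. Our lower bounds also rely on Gaussian data, and structured data may be easier to attack.

## Appendix A: Proofs of Section III

We first fix notation for set partitions. We write $|\rho|$ for the number of blocks of $\rho$, and $\theta\ge\rho$ if $\theta$ is coarser than $\rho$. The *pattern* of a tuple is the partition of its positions by equal values. A tuple is *even* if each value occurs an even number of times. Put $(N)_v=N(N-1)\cdots(N-v+1)$.

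The Möbius function $\mu(\rho,\theta)$ is the product of $(-1)^{b-1}(b-1)!$ over the blocks of $\theta$, where $b$ counts the blocks of $\rho$ merged into that block. Counting permutations by cycles gives
$$\sum_{\theta\ge\rho}|\mu(\rho,\theta)|\,z^{|\rho|-|\theta|}=\prod_{j<|\rho|}(1+jz).\tag{2}$$
Cutting an ordering of $[m]$ into segments gives
$$\sum_{\theta\text{ a partition of }[m]}\ \prod_{B\in\theta}|B|!\le2^m\,m!.\tag{3}$$

For a partition $\theta$ and a perfect matching $\omega$ of $[n]$, let $G(\theta,\omega)$ be the multigraph with the blocks as vertices and the pairs as edges. A *flow* is a tuple $x\in\mathbb F^n$ that is constant on each pair and sums to zero on each block.

**Lemma 14.** If $G(\theta,\omega)$ has $c$ components, it has $N^{n/2-|\theta|+c}$ flows. Every flow vanishes on every bridge.

*Proof.* The incidence matrix has rank $|\theta|-c$ over $\mathbb F_2$. For a bridge, add the constraints of all vertices on one side of it. ∎

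Finally, for a fixed orthonormal $Q$, a matrix $W$, and independent standard Gaussian vectors $a,z$,
$$\mathrm{Var}\big[(Qa+\sigma z)^TWa\big]\le(2+\sigma^2)\|W\|^2.\tag{4}$$

**Proof of Theorem 3.** Condition on the key $Q$, real or ideal. The $B^j$ are independent with mean $Q$. By (4), each has covariance at most $\nu I$, where $\nu=(2+\sigma^2)/k$.

*Means.* Let $T_{xyz}=\sum_iQ_{ix}Q_{iy}Q_{iz}$, so that $\mathbb E[\Psi\mid Q]=N^{-1}\sum_\Lambda T_{xyz}^2$. For a real key, $T_{xyz}^2=1/N$ on $\Lambda$, and the conditional mean is $(N-1)(N-2)/N^2$.

Every orthonormal $Q$ has $\|T\|^2=N$. For an ideal key, the columns with nonzero index are exchangeable, and $\Lambda$ is a fraction $1/(N-3)$ of the triples of distinct nonzero indices. So the conditional mean is nonnegative with expectation at most $1/(N-3)$.

*Variance.* Let $\lambda=\sqrt N\max|Q_{ix}|$. A real key has $\lambda=1$. In an ideal key, each column with nonzero index is uniform on the unit sphere of $\mathbf 1^\perp$. Hence $\lambda\le C\sqrt{\log N}$ with probability $1-o(1)$.

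Expand each $B^j$ as $Q+(B^j-Q)$. For $J\subseteq[6]$, consider the term that takes the centered part exactly in the positions $J$, and let $c_J$ be its coefficient array. These terms are orthogonal, so
$$\mathrm{Var}[\Psi\mid Q]\le\sum_{J\ne\emptyset}\nu^{|J|}\|c_J\|^2 .$$

The sum defining $\Psi$ has four free indices, namely $i$, $j$, and two of $x,y,z$. Suppose the entries in positions $J$ fix $\varphi$ of these four degrees of freedom. Then $c_J$ has at most $N^\varphi$ nonzero entries, each at most $N^{3-\varphi}(\lambda/\sqrt N)^{6-|J|}$ in absolute value. Therefore
$$\|c_J\|^2\le N^{|J|-\varphi}\lambda^{12-2|J|}.$$
For $|J|=1,\dots,6$ we have $\varphi\ge2,3,3,4,4,4$, respectively. This gives
$$\mathrm{Var}[\Psi\mid Q]\le C_\sigma\Big(\frac{\lambda^{10}}N+\frac{\lambda^6}{d^3}+\frac{\lambda^2N}{d^5}+\frac{N^2}{d^6}\Big).$$
The first three terms are $o(1)$, and Chebyshev's inequality completes the proof. ∎

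**Proof of Lemma 4.** Given its orbit under the orthogonal group of $V$, the matrix $A$ is uniform on that orbit. Let $\mathcal F$ be the space of mean-zero functions on the orbit given by polynomials of degree at most $L$. Let $(\phi_a)$ be an orthonormal basis of $\mathcal F$, and $\varrho$ the representation of the group on $\mathcal F$.

On the orbit, write $f(A,Y)=f_0(A)+\sum_af_a(A)\phi_a(Y)$. Then
$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\mathbb E\sum_af_a(A)\,\mathbb E_\Gamma\phi_a(\Gamma A),\qquad \mathbb E\sum_af_a(A)^2\le\mathrm{Var}_{\mathbb Q}f .$$
By Cauchy–Schwarz, it suffices to bound on each orbit the quantity
$$\mathbb E_A\sum_a\big(\mathbb E_\Gamma\phi_a(\Gamma A)\big)^2=\|\mathbb E\varrho(\Gamma)\|^2=\mathbb E\,\mathrm{tr}\,\varrho(\Gamma^{-1}\Gamma'),\tag{5}$$
where $\Gamma'$ is an independent copy of $\Gamma$. As a function of the representation, (5) is nonnegative, invariant under isomorphism, and additive over direct sums.

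Polynomials in the columns $y_1,\dots,y_d$ of $Y$ are spanned by the functions $\langle T,y_{s_1}\otimes\dots\otimes y_{s_n}\rangle$. The complement of $\mathcal T_n$ is spanned by tensors having the identity matrix as a factor in two positions. Such a factor produces an inner product $\langle y_s,y_{s'}\rangle$, which is constant on the orbit. By induction on the degree, constants and traceless $T$ therefore suffice.

It follows that $\mathcal F$ is a quotient of
$$\bigoplus_{n=1}^L\big(\mathcal T_n\otimes(\mathbb R^d)^{\otimes n}\big)^{\mathfrak S_n},$$
where the superscript denotes invariance under simultaneous permutation of the positions. By complete reducibility, $\mathcal F$ is isomorphic to a direct summand of this space.

Let $M=\mathbb E[\Gamma^{\otimes n}]|_{\mathcal T_n}$. The value of (5) on the $n$th space is
$$\frac1{n!}\sum_{\tau\in\mathfrak S_n}d^{\,\mathrm{cycles}(\tau)}\,\mathrm{tr}(\tau M^TM)\le\frac{d(d+1)\cdots(d+n-1)}{n!}\,\|M\|^2 .$$
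Summing over $n$ proves the lemma. ∎

**Proof of Lemma 5.** We use three orthogonal projections of $(\mathbb R^N)^{\otimes n}$. These are $E_P=\mathbb E(HPH)^{\otimes n}$, $E_D=\mathbb ED^{\otimes n}$, and the projection $E$ onto $\mathcal T_n$. The last commutes with the other two. The projection $E_D$ keeps exactly the coordinates indexed by even tuples, so $t_n=0$ for odd $n$.

Let $h_i=He_i$. Let $e_\rho$ be the sum of $h_{i_1}\otimes\dots\otimes h_{i_n}$ over all tuples with pattern $\rho$. These tensors form an orthogonal basis of the range of $E_P$, and $\|e_\rho\|^2=(N)_{|\rho|}$. Thus
$$t_n=\sum_\rho\|EE_De_\rho\|^2/(N)_{|\rho|}.$$

*Removing distinctness.* Let $p_\theta$ be the corresponding sum over all tuples that are constant on the blocks of $\theta$. Then $e_\rho=\sum_{\theta\ge\rho}\mu(\rho,\theta)p_\theta$. By orthogonality of characters,
$$p_\theta(x)=N^{|\theta|-n/2}\prod_{B\in\theta}\mathbf 1\Big[\sum_{j\in B}x_j=0\Big].$$

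Put $q_\theta=N^{-|\theta|}\|EE_Dp_\theta\|^2$. The triangle inequality and (2), with $z=N^{-1/2}$, give
$$N^{-|\rho|/2}\|EE_De_\rho\|\le2^n\max_{\theta\ge\rho}\sqrt{q_\theta}.$$
Also $(N)_{|\rho|}\ge(N/2)^{|\rho|}$, and $\theta$ has at most $\prod_B|B|!$ refinements. Hence
$$t_n\le8^n\sum_\theta q_\theta\prod_{B\in\theta}|B|!.\tag{6}$$

*Removing traces.* A block of size one gives $p_\theta$ a factor proportional to $e_0$, and a block of size two gives it an identity factor. Both are annihilated by $E$. So only partitions with all blocks of size at least three contribute. In particular, $t_2=0$.

For each block of size four, subtract from its indicator the three tensors of the form $\mathbf 1[x_1=x_2]\mathbf 1[x_3=x_4]$. Call the resulting product $\tilde p_\theta$, and note that $E\tilde p_\theta=Ep_\theta$. The modified factor equals $1$ on distinct zero-sum quadruples, $-2$ on constant quadruples, and $0$ elsewhere.

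*Counting flows.* Every even tuple in the support of $\tilde p_\theta$ is a flow of $G(\theta,\omega)$ for some matching $\omega$. A component of this graph covers an even number $m\ge4$ of positions. If $m=4$, it is one block with two loops, and only its $N$ constant flows lie in the support. Applying Lemma 14 to the other components gives
$$q_\theta\le N^{-|\theta|}\|E_D\tilde p_\theta\|^2\le2^{n/2}\sum_\omega\ \prod_{\text{components}}w(m),$$
where $w(4)=N^{-2}$ and $w(m)=N^{1-m/2}$ for $m\ge6$.

For $6\le m\le N^{1/3}$,
$$m^{m/2}w(m)=m^3(m^3/N)^{m/6-1}N^{-m/3}\le4^mN^{-m/3}.$$
The final bound also holds for $m=4$.

Now group the pairs $(\theta,\omega)$ by the partition of $[n]$ into components. A set of $m$ positions has at most $m^{m/2}$ matchings. By (3), its total weight, including the factors $|B|!$, is at most $m!\,(8N^{-1/3})^m$. We apply (3) once more, to the partition into components, and substitute in (6):
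$$t_n\le8^n\,2^{n/2}\,2^n\,n!\,(8N^{-1/3})^n\le n!\,(200N^{-1/3})^n.\qquad∎$$

**Proof of Theorem 6.** Averaging $f$ over $Z$ preserves both means and increases neither its degree nor its variance. So we may take $\sigma=0$.

Replace $Y$ by $HY$. Under both laws, row $0$ of $(A,HY)$ is $(A_{(0)},\epsilon_0A_{(0)})$ and is independent of the other rows. Condition on it. What remains is the problem of Lemma 4, with $\Gamma$ as in Lemma 5. Its squared advantage is at most $\sum_{n\ge4}\eta^n\le2\eta^4$. The expected conditional variance is at most the total variance, so the same bound holds without conditioning. ∎

## Appendix B: Proofs of Section IV

We use the Hanson–Wright inequality [16]. For a standard Gaussian vector $g$ and a square matrix $M$,
$$\Pr\big[|g^TMg-\mathrm{tr}M|\ge s\big]\le2\exp\big(-c\min\{s^2/\|M\|^2,\ s/\|M\|_{\rm op}\}\big).\tag{7}$$

**Proof of Theorem 7.** There are at most $N^v$ guesses, each costing $O(N^3)$ operations. Put $\alpha=kv/N$. The assumptions give $v\le N$, $\alpha\le1$ and $k\alpha\ge C_0\log N/9$.

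*The true key is recorded.* Consider the guess $g=\pi|_S$. Then $\mathbb Eu_x=\alpha\epsilon_x$, and $\mathrm{Var}\,u_x\le(2+\sigma^2)\alpha$ by (4). By Markov's inequality, with probability at least $0.995$,
$$\|u\|^2/N\le200(3+\sigma^2)\alpha.\tag{8}$$

Let $c_{ij}=\sum_x\Pi_{ix}H_{jx}u_x$. Its mean is $\alpha\mathbf 1[j=\pi(i)]$. The variable $Nc_{ij}$ is a sum of $k$ independent copies of $(\Pi_Sa+\sigma z_S)^T\Pi_SD'a$, where the subscript selects the rows in $S$ and $D'$ is a fixed diagonal sign matrix.

This sum is a Gaussian quadratic form whose matrix has rank at most $kv$ and operator norm at most $\sqrt{1+\sigma^2}$. By (7), outside an event of probability $2N^2e^{-c_\sigma kv}$, every $c_{ij}$ is within $\alpha/4$ of its mean.

Condition on a vector $u$ satisfying this and (8). The $k$ coordinate pairs of $(Y''_{(i)},W_{(j)})$ are i.i.d. centered Gaussian. Their variances are $1+\sigma^2$ and $\|u\|^2/N$, and their covariance is $c_{ij}$. By (7),
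$$\Pr\big[|\langle Y''_{(i)},W_{(j)}\rangle-kc_{ij}|\ge k\alpha/4\big]\le2e^{-c_\sigma k\alpha}.$$
For large $C_0$, a union bound gives $\hat\pi=\pi$ with conditional probability $1-o(1)$.

Finally, $H^TP^TY=DA+\sigma Z'$ with $Z'$ standard Gaussian and independent of $A$. By (7), step 3 applied with the true $P$ returns $D$, except with probability $2Ne^{-c_\sigma d}=o(1)$.

*The true key is selected.* For another key matrix $\Pi'=P'HD'$, put $\Delta=\Pi-\Pi'$. The quadratic form $\langle Y,\Delta A\rangle$ has mean $d\|\Delta\|^2/2$. Its matrix has squared norm $(1+\sigma^2)d\|\Delta\|^2$ and operator norm at most $2\sqrt{1+\sigma^2}$. Hence
$$\Pr[\langle Y,\Delta A\rangle\le0]\le2e^{-c_\sigma d\|\Delta\|^2}.\tag{9}$$

We have $\|\Delta\|^2\ge4$. This is known [17], and we include the argument. Take a nonzero row of $\Delta$ with the fewest nonzero entries, say $s$. Its squared norm is $4s/N$, and its inner product with each row of $\Pi$ is at most $2s/N$ in absolute value. So at least $N/s$ of these inner products are nonzero. Each row shared by $\Pi$ and $\Pi'$ in the same position gives inner product zero. Thus $\Delta$ has at least $N/s$ nonzero rows, and so at least $N$ entries equal to $\pm2/\sqrt N$.

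Next we count the keys with $\|\Delta\|^2\le r$, for an integer $r\ge4$. Some row of $\Delta$ has at most $r/4$ nonzero entries. That row's index, its image under $\pi'$, and the positions of those entries determine $D'$. This leaves at most $N^2(N+1)^{r/4}\le N^r$ choices of $D'$.

For fixed $D'$, two admissible permutation matrices are at squared distance at most $4r$, so they differ in at most $2r$ rows. There are therefore at most $N^{4r}$ of them. By (9), some wrong key ties or beats $\Pi$ with probability at most
$$\sum_{r\ge4}2N^{5r}e^{-c_\sigma d(r-1)},$$
which is $o(1)$ for large $C_0$. ∎

**Proof of Lemma 8.** Fix $i$ and $x\neq0$, and let $f=\hat\Pi_{ix}$. Given $\Pi$, the columns of $(A,Y)$ are independent Gaussian vectors with covariance $\Sigma(\Pi)$, where
$$\Sigma(M)=\begin{pmatrix}I&M^T\\M&(1+\sigma^2)I\end{pmatrix}.$$
Note that $\Sigma(\Pi)\succeq\beta I$.

For any matrix $M$, let $F(M)$ be the value that Wick's formula assigns to $f$ with covariance $\Sigma(M)$. Then $F$ is a polynomial of degree at most $L$, and $F(\Pi)=\mathbb E[f\mid\Pi]$. Differentiating $F$ in $M_{jy}$ amounts to applying $\sum_{s=1}^d\partial_{Y_{js}}\partial_{A_{ys}}$ to $f$. By Cauchy–Schwarz,
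$$\|\nabla^nF(\Pi)\|^2\le d^n\,\big\|\mathbb E[\nabla_Y^n\nabla_A^nf\mid\Pi]\big\|^2 .$$

Parseval's identity for Hermite expansions gives
$$\mathbb E[f^2\mid\Pi]\ge\sum_{r\ge0}\frac{\beta^r}{r!}\big\|\mathbb E[\nabla^rf\mid\Pi]\big\|^2\ge\sum_{n\ge0}\frac{(\beta^2/d)^n}{(n!)^2}\|\nabla^nF(\Pi)\|^2.\tag{10}$$
In the second step we kept $r=2n$ and the $\binom{2n}n$ arrangements with $n$ derivatives in each of $A$ and $Y$.

We also have the cumulant expansion
$$\mathbb E[\Pi_{ix}F(\Pi)]=\sum_{n\ge0}\frac1{n!}\big\langle\mathrm{cum}(\Pi_{ix},\underbrace{\Pi,\dots,\Pi}_n),\ \mathbb E\nabla^nF(\Pi)\big\rangle.$$
For $F(M)=e^{\langle W,M\rangle}$ it follows by differentiating the logarithm of the moment generating function. Comparing coefficients in $W$ proves it for polynomials.

The term $n=0$ vanishes. So do the cumulants involving column $0$, which is independent of the other columns. By Cauchy–Schwarz and (10),
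$$\big(\mathbb E[\Pi_{ix}f]\big)^2\le a_{ix}\,\mathbb Ef^2,\qquad a_{ix}=\sum_{n=1}^L(d/\beta^2)^n\|\kappa_{n+1}((i,x),\cdot)\|^2.$$
Therefore $\mathbb E(f-\Pi_{ix})^2\ge1/N-a_{ix}$. Summing over $i$ and $x\ne0$ proves the lemma. ∎

**Proof of Lemma 9.** Fix row indices $i_1,\dots,i_m$, forming a set $R$ of size $v$. Fix nonzero column indices $x=(x_1,\dots,x_m)$, and let $X_j=\sqrt N\,\Pi_{i_jx_j}$.

For $J\subseteq[m]$, put $R_J=\{i_j:j\in J\}$. Call a partition of $R_J$ *$J$-balanced* if each of its blocks $B$ satisfies $\sum_{j\in J:\,i_j\in B}x_j=0$. Averaging over the signs, and applying Möbius inversion to the injection $\pi|_{R_J}$, gives $\mathbb E\prod_{j\in J}X_j=M_J(1/N)$, where
$$M_J(z)=\frac{\mathbf 1[(x_j)_{j\in J}\text{ is even}]}{\prod_{a<|R_J|}(1-az)}\sum_{\theta\ J\text{-balanced}}\ \prod_{B\in\theta}(-z)^{|B|-1}(|B|-1)!.\tag{11}$$
The joint cumulant of $X_1,\dots,X_m$ is $K(1/N)$, where
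$$K(z)=\sum_{\xi\text{ a partition of }[m]}(-1)^{|\xi|-1}(|\xi|-1)!\prod_{J\in\xi}M_J(z).$$

On the disc $|z|\le1/(2m)$, identity (2) gives $|M_J|\le3^{|J|}$. There are at most $m^m$ ordered partitions of $[m]$, so $|K|\le(3m)^m$ on the disc.

Assume $K\not\equiv0$, which forces $x$ to be even. Let $s$ be the smaller of $v-1$ and the order of vanishing of $K$ at zero. The maximum principle, applied to $K(z)/z^s$, gives
$$|K(1/N)|\le(3m)^m(2m/N)^s.\tag{12}$$
We show that few tuples $x$ have small $s$.

*Claim 1: $R$ has an $[m]$-balanced partition with at least $v-s$ blocks.*

If $s=v-1$, take a single block. Otherwise, some term of $K$ uses $J$-balanced partitions $\theta_J$, for $J\in\xi$, with $\sum_J\sum_{B\in\theta_J}(|B|-1)\le s$. Regard all their blocks as hyperedges on $R$. This hypergraph has at least $v-s$ components, and they form an $[m]$-balanced partition.

*Claim 2: link rows $i_j$ and $i_{j'}$ whenever $x_j=x_{j'}$. The resulting graph on $R$ has at most $s+1$ components.*

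Let $c$ be the number of components. Since $c\le v$, it suffices to show that $K$ vanishes to order at least $c-1$.

The coefficient of $z^p$ in $-\sum_{a<r}\log(1-az)$ is a polynomial in $r$ of degree $p+1$, and it vanishes at $r=0,1$. Expanding it in the basis $\binom rb$ gives power series $\lambda_b(z)=O(z^{b-1})$ such that
$$\prod_{a<|R_J|}(1-az)^{-1}=\exp\Big(\sum_{B\subseteq R_J,\ |B|\ge2}\lambda_{|B|}(z)\Big).$$

Insert this in (11), and replace $z$ by a separate formal variable $z_B$ in each factor belonging to a set $B$ with $|B|\ge2$. Whenever $z_B$ occurs in a monomial of $K$, its exponent is at least $|B|-1$.

Split $R$ into two nonempty parts with no link between them, and set $z_B=0$ for every $B$ that meets both. Each $M_J$ then factors across the split. Since $K$ is the coefficient of $u_1\cdots u_m$ in $\log\sum_JM_J\prod_{j\in J}u_j$, it becomes zero.

Consequently, the sets $B$ occurring in any monomial of $K$ must connect all $c$ components. That monomial has degree at least $\sum_B(|B|-1)\ge c-1$, which proves the claim.

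*Counting tuples.* View the partition from Claim 1 as a partition $\theta$ of $[m]$. Among the perfect matchings that pair equal values of $x$, choose $\omega$ so that $G(\theta,\omega)$ has the fewest components.

The tuple $x$ is a flow with no zero value, so the graph has no bridge, by Lemma 14. If two edges with the same value lay in different components, exchanging their endpoints would merge those components. This would contradict the choice of $\omega$. Linked rows therefore lie in the same component, and by Claim 2 there are at most $s+1$ components.

There are at most $m^{3m/2}$ pairs $(\theta,\omega)$. By Lemma 14, the number of tuples $x$ with a given value of $s$ is at most
$$m^{3m/2}N^{m/2-v+1+2s}.$$
The factor $N^{2s}$ cancels against the square of (12).

There are at most $m$ values of $s$, at most $m^m$ row patterns, and at most $N^v$ row tuples for each pattern. Restoring the normalization of $\Pi$ gives
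$$\|\kappa_m\|^2\le N^{-m}\cdot m^{1+5m/2}(3m)^{2m}(2m)^{2m}N^{m/2+1}\le(36m^7)^mN^{1-m/2}.\qquad∎$$

**Proof of Theorem 10.** The hypothesis implies $L+1\le N/2$. By Lemma 9, the $n$th term of the sum in Lemma 8 is at most
$$\frac d{\beta^2}\big(36(n+1)^7\big)^2\Big(\frac{36(n+1)^7d}{\beta^2\sqrt N}\Big)^{n-1}\le\frac d{\beta^2}\cdot\frac{36^2(n+1)^{14}}{2^{n-1}}.$$
These terms sum to at most $Cd/\beta^2$. ∎

**Proof of Corollary 11.** The vector $y=\Pi b$ is standard Gaussian and independent of $(A,Y,\Pi)$, and $b=\Pi^Ty$. Projecting $\hat b$ onto the linear functions of $y$ cannot increase its error. The projection is $\hat\Pi^Ty$, where $\hat\Pi=\mathbb E_y[y\hat b^T]$ has degree at most $L$. Its error is $\mathbb E\|\hat\Pi-\Pi\|^2$, so Theorem 10 applies. ∎

## Appendix C: Proofs of Section V

**Proof of Theorem 12.** As before we may take $\sigma=0$. We apply Lemma 4 with $V=\mathbb R^N$.

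Let $\mathcal I\subseteq\mathcal T_n$ be the tensors fixed by all signed permutations. Let $M$ be the compression of $H^{\otimes n}$ to $\mathcal I$. Then $t_n=\|M^r\|^2$.

An entry of $T\in\mathcal I$ depends only on the pattern $\rho$ of its index, and vanishes unless all blocks of $\rho$ have even size. Thus $\dim\mathcal I\le n!$, and $\mathcal I=0$ for $n<4$.

Let $\|T\|=1$, and let $a(\rho)=(N)_{|\rho|}T(\rho)$ be the sum of the entries with pattern $\rho$. If all blocks have size at least four, Cauchy–Schwarz gives $|a(\rho)|\le N^{n/8}$.

If instead $\rho$ has a block $B$ of size two, the vanishing contraction over $B$ gives
$$(N-|\rho|+1)\,T(\rho)=-\sum_{\rho'}T(\rho').$$
Here $\rho'$ ranges over the $|\rho|-1$ partitions obtained by merging $B$ with another block. Equivalently, $a(\rho)=-\sum_{\rho'}a(\rho')$.

By induction, $|a(\rho)|\le(|\rho|-1)!\,N^{n/8}$ for every $\rho$. Summing over patterns gives $\|T\|_1\le n^nN^{n/8}$.

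Every entry of $H^{\otimes n}$ has magnitude $N^{-n/2}$, so $\|M\|_{\rm op}\le n^{2n}N^{-n/4}$. It follows that $t_n\le n!\,(n^{4r}N^{-r/2})^n$. Lemma 4 now gives $\mathrm{Adv}_L^2\le\sum_{n\ge4}\eta^n\le2\eta^4$. ∎

**Proof of Proposition 13.** Let $\Phi=\sum_{i,x}B^1_{ix}B^2_{ix}B^3_{ix}B^4_{ix}$. Given the key $Q$, its mean is $\sum_{i,x}Q_{ix}^4$. This equals $1$ when all entries are $\pm N^{-1/2}$.

Each column of a Haar key is a normalized Gaussian vector. So $N\sum_iQ_{ix}^4$ tends to $3$ in probability, and its mean is $3N/(N+2)$. Being nonnegative, it converges in $L^1$. Averaging over $x$ shows that $\sum_{i,x}Q_{ix}^4\to3$ in probability.

With $\nu$ and $\lambda$ as in the proof of Theorem 3, the same expansion gives
$$\mathrm{Var}[\Phi\mid Q]\le\sum_{j=1}^4\binom4j\nu^jN^2(\lambda^2/N)^{4-j}.$$
Under both laws, $\lambda\le C\sqrt{\log N}$ with probability $1-o(1)$. On that event the variance is at most $C_\sigma N^2/d^4+o(1)$. Comparing $\Phi$ with $2$ and applying Chebyshev's inequality completes the proof. ∎
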